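# A Short Proof for Minimizing the Maximal Loss: How and Why

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Focused Online Learning (FOL) algorithm of Shalev-Shwartz and Wexler turns a mistake-bounded online learner into a small ensemble with low loss on every training example. Its analysis combines a second-order regret bound with two Bernstein inequalities. We prove the same theorem, for the same algorithm, with none of these tools. The proof compares the loss of the ensemble on an example directly with the final weight of that example, and then applies Markov's inequality once. It has explicit constants and attains the stated $1/\epsilon$ dependence of the number of rounds, where the original argument as written requires $1/\epsilon^2$.

## 1. Introduction

Let $(x_1,y_1),\ldots,(x_m,y_m)$ be a training set, let $h_w$ be a predictor with parameters $w\in\mathcal W$, and write $\ell_i(w)=\ell(w,x_i,y_i)\in[0,1]$ for its loss on the $i$'th example. A small average loss allows a predictor to fail completely on a few examples. To exclude this, one can aim at

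$$
\min_{w\in\mathcal W}\ L_{\max}(w):=\max_{i\in[m]}\ell_i(w).
$$

Shalev-Shwartz and Wexler (2016) proposed FOL for this task. Their main theorem states that, given an online learner with mistake bound $C$, FOL needs $O((C+m\log(m/\delta))/\epsilon)$ rounds to find, with probability $1-\delta$, an ensemble of $O(\log(m/\delta)/\epsilon)$ predictors whose average loss on each example is at most $\epsilon$. Their proof imports three results:

1. A local-norm regret bound for exponentiated gradient (Shalev-Shwartz, 2011, Theorem 2.22) controls importance-weighted estimates of the losses. Its second-order term has to be bounded separately.
2. A Bernstein inequality for martingales passes from the estimates to the true losses, averaged over all $T$ rounds. This step calls for a variance calculation and assumes $T\ge 6m\log(m/\delta)/(\epsilon/8)^2$, which is more than the theorem provides.
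3. A Bernstein inequality for independent variables passes from the average over all rounds to the average over the ensemble.

We show that all three can be dropped:

1. In place of the regret bound, we use the fact that one weight is at most the sum of all the weights. That sum grows only when the learner suffers a loss.
2. Every exponential is bounded by a linear function. No variance appears, and the dependence on $\epsilon$ comes out as $1/\epsilon$.
3. We never bound the average loss over all rounds. It enters a single expectation twice, with opposite signs, and cancels.

Section 2 describes how the algorithm works, states the theorem, and credits the techniques we use. Section 3 explains why linear bounds suffice. The complete proof is in Appendix A.

## 2. How

FOL is a game of $T$ rounds. At round $t$, the $w$ player, an online learning algorithm, chooses $w_t$ based on the previous rounds and possibly on its own randomness. The $p$ player then draws an example $i_t$ from a distribution $p_t$, and the $w$ player pays $\ell_{i_t}(w_t)$.

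**Definition 1 (Mistake bound).** The $w$ player has mistake bound $C$ if its total loss $M=\sum_{t=1}^T\ell_{i_t}(w_t)$ is at most $C$, whatever the sequence $i_1,\ldots,i_T$.

The $p$ player keeps a weight $v_{t,i}$ for each example, starting from $v_{1,i}=1$, and sets

$$
V_t=\sum_{i=1}^m v_{t,i},\qquad q_{t,i}=\frac{v_{t,i}}{V_t},\qquad p_{t,i}=\frac{q_{t,i}}2+\frac1{2m}. \tag{1}
$$

After drawing $i_t\sim p_t$, it updates

$$
v_{t+1,i}=v_{t,i}\,e^{g_{t,i}},\qquad\text{where}\quad g_{t,i}=\frac{\eta\,\ell_i(w_t)}{p_{t,i}}\,1[i_t=i]. \tag{2}
$$

At the end, $t_1,\ldots,t_k$ are drawn independently and uniformly from $[T]$, and the ensemble is $w_{t_1},\ldots,w_{t_k}$. All logarithms below are natural.

**Theorem 1.** *Run FOL with $\eta=1/(2m)$, any online algorithm, and any integers $T,k\ge1$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\max_{i\in[m]}\ \frac1k\sum_{j=1}^k\ell_i(w_{t_j})\ \le\ \frac{7M}{T}+\frac{4\log(m^2/\delta)}{\min\{k,\,T/m\}}. \tag{3}
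$$

*In particular, if the online algorithm has mistake bound $C$, and $\epsilon>0$ satisfies*

$$
\frac CT\le\frac\epsilon8,\qquad T\ge\frac{64\,m\log(m/\delta)}\epsilon,\qquad k\ge\frac{64\log(m/\delta)}\epsilon, \tag{4}
$$

*then with probability at least $1-\delta$ the left-hand side of (3) is at most $\epsilon$.*

The proof is in Appendix A. The second statement is Theorem 1 of Shalev-Shwartz and Wexler (2016), with the constant $64$ in place of each $\Omega(\cdot)$. The first statement assumes no mistake bound, and its right-hand side can be computed from the losses observed during the run.

### 2.1 Classification and Convex Losses

The passage from an ensemble to a single predictor is as in the original paper.

**Corollary 1.** *Assume a mistake bound of $C$ and the conditions (4). With probability at least $1-\delta$ the following hold.*

- *For the zero-one loss and $\epsilon<1/2$, the majority vote of $h_{w_{t_1}},\ldots,h_{w_{t_k}}$ labels every training example correctly.*
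- *If $\ell(w,x,y)=\phi_y(h_w(x))$ with each $\phi_y$ convex, then $h=\frac1k\sum_j h_{w_{t_j}}$ satisfies $\phi_{y_i}(h(x_i))\le\epsilon$ for all $i$.*

In the first case, fewer than half of the ensemble errs on any given example. The second case is Jensen's inequality.

### 2.2 Pseudo-code

The original implementation stores the weights in a binary tree, so that sampling and updating take $O(\log m)$ time. The tree plays no role in the analysis and is omitted here.

> **Focused Online Learning** (Shalev-Shwartz and Wexler, 2016)
>
> **Initialization:** set all $m$ weights to $1$ and obtain $w_1$ from the online algorithm.
>
> **For** $t=1,\ldots,T$:
> 1. Draw $i_t$ from the distribution $p_t$ in (1).
> 2. Multiply the weight of example $i_t$ by $\exp(\eta\,\ell_{i_t}(w_t)/p_{t,i_t})$.
> 3. Give $(x_{i_t},y_{i_t})$ to the online algorithm and obtain $w_{t+1}$.
>
> **Output:** $w_{t_1},\ldots,w_{t_k}$, for independent uniform $t_1,\ldots,t_k\in[T]$.

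### 2.3 Related Work

The algorithm and its guarantee are due to Shalev-Shwartz and Wexler (2016), whose $p$ player is a version of EXP3 (Auer et al., 2002). Pethick et al. (2023) adapt their argument to the worst class rather than the worst example, and obtain a bound with terms of order $1/\sqrt T$ and $1/\sqrt k$ (in our notation). Roux et al. (2021) use the implicit-exploration sampler analyzed by Neu (2015), and obtain a $1/\sqrt T$ rate for convex losses without a mistake bound. We are not aware of an earlier written proof of the $1/\epsilon$ rate for FOL.

The individual devices in our proof are known. Comparing one weight with the total weight goes back to Littlestone and Warmuth (1994). Freund and Schapire (1997) combine it with a linear bound on the exponential, as we do. Multiplicative Chernoff arguments for adaptive sequences appear in Littlestone (1989), Zhang (2005), and Kuszmaul and Qi (2021). In the bandit literature, Auer et al. (2002) and Neu (2015) bound exponential moments of biased estimates directly, and Lattimore (2026) builds a supermartingale from the reciprocal of a softmax weight.

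The closest argument in spirit is Lemma 1 of Koufogiannakis and Young (2014), which builds on Grigoriadis and Khachiyan (1995). There, a growing primal potential is multiplied by a shrinking dual one, their expected changes cancel, and Markov's inequality finishes the proof. Our contribution is to find such a cancellation in FOL, between the weight updates and the final sampling of the ensemble.

## 3. Why

Regret bounds and Bernstein inequalities are designed to keep the coefficient of their leading term equal to $1$. To do so they expand the exponential to second order, which is where local norms and variances come from. The theorem does not need this precision, because the condition $C/T\le\epsilon/8$ leaves room for a constant factor.

We therefore replace each exponential by its chord. This costs a factor of $1.75$ for the total weight, $1.2$ for the sampling of the ensemble, and $1/0.6$ for the weight of a single example. Mixing with the uniform distribution costs another factor of $2$. The product is $7$, which is less than $8$.

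Once the bounds are linear, the two sources of randomness can be treated together. Suppose $w_t$ has a large loss on example $i$. This tends to increase the loss of the ensemble on $i$, since round $t$ may be selected. It also tends to increase the weight of $i$, since $i$ may be drawn at round $t$. Both effects are linear in $\ell_i(w_t)$, so one choice of scale makes them offset each other in all rounds. A large ensemble loss is thus unlikely without a large final weight, and a large final weight is impossible unless the learner's total loss is large.

## A. Proof of Theorem 1

### A.1 Background

Besides Markov's inequality and $1+x\le e^x$, we use only that for $x\in[0,1]$,

$$
\text{(a)}\ \ e^{x}\le1+1.75x,\qquad \text{(b)}\ \ e^{x/4}\le1+0.3x,\qquad \text{(c)}\ \ e^{-x}\le1-0.6x .
$$

By convexity it suffices to check the endpoints. There is equality at $x=0$, and at $x=1$ we have $e<2.75$, $e^{1/4}<1.3$, and $e^{-1}<0.4$.

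### A.2 Proof

Set $n=\min\{k,T/m\}$ and $\theta=nm/T$, so that both $n/k$ and $\theta$ lie in $(0,1]$. Denote the ensemble loss and the final log-weight of example $i$ by

$$
R_i=\frac1k\sum_{j=1}^k\ell_i(w_{t_j}),\qquad G_i=\log v_{T+1,i}=\sum_{t=1}^T g_{t,i}.
$$

Let $\mathbb E_t$ be the expectation conditioned on everything that precedes the draw of $i_t$, including $w_t$. Since $\eta/p_{t,i}=1/(1+mq_{t,i})$, the definition (2) gives

$$
0\le g_{t,i}\le1,\qquad q_{t,i}\,g_{t,i}\le\frac{\ell_i(w_t)}m,\qquad \mathbb E_t[g_{t,i}]=\frac{\ell_i(w_t)}{2m}. \tag{5}
$$

#### A.2.1 The total weight

Only the weight of $i_t$ changes at round $t$. Hence, by (a) and (5),

$$
\frac{V_{t+1}}{V_t}=1+q_{t,i_t}\big(e^{g_{t,i_t}}-1\big)\le1+\frac{1.75\,\ell_{i_t}(w_t)}{m}\le\exp\Big(\frac{1.75\,\ell_{i_t}(w_t)}{m}\Big).
$$

Multiplying over $t$ and using $V_1=m$, we get, in every run and for every $i$,

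$$
G_i\ \le\ \log V_{T+1}\ \le\ \log m+1.75\,M/m. \tag{6}
$$

#### A.2.2 The ensemble

Fix $i$ and let $a_t=0.3\,n\,\ell_i(w_t)/T$. Conditioned on the $T$ rounds, the indices $t_1,\ldots,t_k$ are independent and uniform. So (b), with $x=n\ell_i(w_t)/k$, gives

$$
\mathbb E_{t_1,\ldots,t_k}\big[e^{nR_i/4}\big]=\Big(\frac1T\sum_{t=1}^T e^{n\ell_i(w_t)/(4k)}\Big)^k\le\Big(1+\frac1k\sum_{t=1}^T a_t\Big)^k\le\prod_{t=1}^T e^{a_t}. \tag{7}
$$

Within round $t$, (c) with $x=\theta g_{t,i}$, together with (5), gives

$$
\mathbb E_t\big[e^{-\theta g_{t,i}}\big]\ \le\ 1-0.6\,\theta\,\frac{\ell_i(w_t)}{2m}\ =\ 1-a_t\ \le\ e^{-a_t}. \tag{8}
$$

Therefore

$$
\mathbb E\big[e^{nR_i/4-\theta G_i}\big]\ \le\ \mathbb E\Big[\prod_{t=1}^T e^{a_t-\theta g_{t,i}}\Big]\ \le\ 1. \tag{9}
$$

The first inequality is (7), since $G_i$ is determined by the $T$ rounds. For the second, remove the factors in the order $t=T,\ldots,1$. Both $a_t$ and the earlier factors are determined before $i_t$ is drawn, and by (8) the $t$'th factor has conditional expectation at most $1$.

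#### A.2.3 Markov's inequality

By (9), the nonnegative variable $\sum_i e^{nR_i/4-\theta G_i}$ has expectation at most $m$. With probability at least $1-\delta$ it is thus at most $m/\delta$, and then so is each of its terms. On this event, (6) and $\theta=nm/T\le1$ give, for every $i$,

$$
R_i\ \le\ \frac4n\Big(\theta G_i+\log\frac m\delta\Big)\ \le\ \frac{7M}{T}+\frac{4\log(m^2/\delta)}{n},
$$

which is (3).

Finally, suppose that $M\le C$ and that (4) holds. The first term is then at most $7\epsilon/8$. The second is at most $\epsilon/8$, because $n\ge64\log(m/\delta)/\epsilon$ and $\log(m^2/\delta)\le2\log(m/\delta)$. Hence $\max_i R_i\le\epsilon$. ∎
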